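\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algpseudocode,algorithm}
\usepackage[margin=1in]{geometry}

\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\def\transp{^{\text{\sf T}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Computable two-sided bounds on the Hoffman constant for homogeneous inequality systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a nonzero matrix $A\in\R^{m\times n}$, the cone $P:=\{x:Ax\le 0\}$, and the homogeneous Hoffman constant
\[
H_0(A):=\sup_{u\notin P}\frac{\dist(u,P)}{\|(Au)^+\|}.
\]
Pe\~na gave a computable upper bound on $H_0(A)$, which can be too large by an arbitrary factor even when $P$ is fixed. We give a computable upper bound that is never larger and is within a factor $\sqrt{r+\tau^{-2}}$ of $H_0(A)$, where $r$ is the codimension of $P$ and $\tau$ is its relative width. With at most $(2m)^k$ further convex programs the factor drops to $\sqrt{1+(r+\tau^{-2}-1)/k}$. For full-dimensional cones this tradeoff is optimal up to an additive constant in the exponent of the running time, assuming the Strong Exponential Time Hypothesis. The second bound extends to non-homogeneous systems.
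\end{abstract}

\section{Introduction}

Hoffman's theorem~\cite{Hoff52} bounds the distance to a polyhedron by a multiple of the violation of its constraints. The best multiple governs the convergence rate of many algorithms, so one would like to know its value. There are exact formulas for it~\cite{AzeC02,BurkT96,CamaCP21,ZhenN04} and algorithms for the version that is uniform in the right-hand side~\cite{KlatT95,PenaVZ21}, but none of them gives a polynomial-time method. The uniform version is NP-hard even to approximate~\cite{PenaVZ19}.

This paper is mainly concerned with homogeneous systems. For $A\in\R^{m\times n}$ put $P:=\{x:Ax\le0\}$ and
\[
H_0(A):=\sup_{u\notin P}\frac{\dist(u,P)}{\|(Au)^+\|},
\]
with $H_0(A):=0$ if $P=\R^n$. Let $B$ index the inequalities that are tight on all of $P$ and let $N$ index the others. With $L:=\{x:A_Bx=0\}$ and $K:=\{x:A_Nx\le0\}$, Pe\~na~\cite[Theorem 1]{Pena23} proved that
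\begin{equation}\label{eq.pena}
H_0(A)\le \mathcal H(L,K)\cdot\max\{H_0(A_B),H_0(A_N)\},
\end{equation}
where $\mathcal H(L,K)$ is the supremum of $\dist(u,P)/\max\{\dist(u,L),\dist(u,K)\}$ over $u\notin P$. He then bounded each of the three constants on the right by convex optimization. Lu and Yang~\cite{LuY23} use~\eqref{eq.pena} in their analysis of the primal-dual hybrid gradient method. Xiong and Freund~\cite{XionF23} give a computable upper bound on a related local error ratio.

To our knowledge, the procedure of~\cite{Pena23} is the best available tractable bound on $H_0(A)$ for general $A$. It comes with no guarantee of accuracy. In Section~\ref{sec.procedure} we exhibit $7\times3$ matrices, all with the same cone $P$, for which $H_0(A)\le\sqrt6$ while the right-hand side of~\eqref{eq.pena} tends to infinity. Guarantees are known when $P=\{0\}$ and residuals are measured in the $\ell_\infty$ norm. In that case $H_0(A)$ is the largest norm of a point in a polytope, which Brieden et al.~\cite{Brie01} approximate within $O(\sqrt{n/\log n})$.

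\medskip

Our goal is a bound for general $A$ whose accuracy depends only on the set $P$ and not on the matrix that describes it. Two parameters of $P$ enter. One is the codimension $r:=n-\dim P$. The other is the \emph{relative width} $\tau$, the largest radius of a ball of the linear span of $P$ that lies in $P$ and whose center has norm at most one (compare~\cite{FreuV99,Goff80}). We set $\tau=\infty$ when $P$ is a subspace. For integers $k\ge1$ let
\begin{equation}\label{eq.rho}
\kappa:=\sqrt{r+\tau^{-2}},\qquad \rho_k:=\sqrt{1+\frac{\kappa^2-1}{k}}.
\end{equation}
The results come in three parts.

\medskip

First, we replace~\eqref{eq.pena} by a decomposition that is tight up to a factor $\sqrt2$. It leads to a computable number $U$ with
\[
H_0(A)\le U\le\kappa\cdot H_0(A).
\]
The number $U$ never exceeds the output of Pe\~na's procedure and is strictly smaller when $B$ and $N$ are both nonempty. The price is up to $2m$ convex programs in place of a constant number. (See Proposition~\ref{prop.split}, Theorem~\ref{thm.main}(a), and Proposition~\ref{prop.compare}.)

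\medskip

Second, for each $k$ we obtain from at most $(2m)^k$ convex programs a number $h_k(A)$ with
\[
h_k(A)\le H_0(A)\le\rho_k\cdot h_k(A).
\]
Since $\rho_k\to1$, this is a polynomial-time approximation scheme on every class of cones with bounded $\kappa$, in any dimension. The same inequalities hold for systems $Ax\le b$. (See Theorem~\ref{thm.main}(b) and Theorem~\ref{thm.nonhom}.)

\medskip

Third, we show that for full-dimensional cones the factor $\rho_k$ belongs to the problem and not just to our method. Under the Strong Exponential Time Hypothesis, guaranteeing any fixed factor below $\rho_k$ takes time $S^{k+1-o(1)}$ on inputs of size $S$. As a result, the best exponent of the running time for a factor $\rho$ on cones of width at least $\tau$ is
\[
\frac{\tau^{-2}-1}{\rho^2-1}+O(1),
\]
where the $O(1)$ term is bounded by an absolute constant. (See Theorem~\ref{thm.seth}.) We make no claim that the dependence on $r$ is optimal.

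\medskip

Several of the tools are borrowed. The use of the partition $B,N$ is from~\cite{Pena23}, and the duality in Proposition~\ref{prop.dual} is classical~\cite{BurkT96,Hoff52}. The proof of Theorem~\ref{thm.main}(b) uses Maurey's sampling argument~\cite{Pisi81}, which Barman~\cite{Barm15} combined with enumeration to obtain approximation schemes for other problems. The lower bound groups Boolean variables as in~\cite{PatrW10} and creates a gap with an error-correcting code, in the spirit of~\cite{KartLM19}.

Throughout the paper $A\neq0$ and the rows of $A$ are $a_1,\dots,a_m$. The space $\R^n$ has the Euclidean norm. This is the setting of the procedure in~\cite{Pena23}, although~\eqref{eq.pena} itself allows any norm. The space $\R^m$ has any norm for which $|y|\le|z|$ componentwise implies $\|y\|\le\|z\|$. Its dual norm $\|\cdot\|^*$ then has the same property. Subvectors are measured after padding with zeros. By homogeneity,
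\[
H_0(A)=\sup_{u\in X}\dist(u,P),\qquad X:=\{u:\|(Au)^+\|\le1\}.
\]
When $P_A(b):=\{x:Ax\le b\}$ is nonempty we also write
\[
H(A,b):=\sup_{u\notin P_A(b)}\frac{\dist(u,P_A(b))}{\|(Au-b)^+\|}.
\]

\section{Two-sided bounds on $H_0(A)$}\label{sec.bounds}

\subsection{Bounds along single directions}

The supremum that defines a Hoffman constant becomes tractable when the distance is replaced by the violation of one valid inequality. Suppose $P_A(b)\ne\emptyset$ and $\ip vx\le c$ for all $x\in P_A(b)$. Define
\begin{equation}\label{eq.gamma}
\gamma(v,c):=\min\{\|y\|^*: y\ge0,\ A\transp y=v,\ b\transp y\le c\}.
\end{equation}
This convex program is feasible by Farkas' lemma.

\begin{proposition}\label{prop.dual}
The number $\gamma(v,c)$ is the smallest $g\ge0$ such that
\begin{equation}\label{eq.one}
\ip vu-c\le g\cdot\|(Au-b)^+\|\quad\text{for all }u\in\R^n.
\end{equation}
In particular, $\gamma(v,c)\le H(A,b)\cdot\|v\|_2$.
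\end{proposition}
\begin{proof}
Let $Y:=\{y\ge0:\|y\|^*\le g\}$. The monotonicity of the two norms gives $g\|z^+\|=\max_{y\in Y}\ip yz$ for all $z\in\R^m$. So~\eqref{eq.one} says that
\[
\inf_{u\in\R^n}\max_{y\in Y}\left\{\ip{A\transp y-v}{u}+c-b\transp y\right\}\ge0.
\]
Since $Y$ is convex and compact, the minimax theorem lets us exchange the infimum and the maximum. Hence~\eqref{eq.one} holds if and only if some $y\in Y$ has $A\transp y=v$ and $b\transp y\le c$. The last claim follows from $\ip vu-c\le\|v\|_2\dist(u,P_A(b))$.
\end{proof}

Outside Section~\ref{sec.nonhom} we take $b=0$. For $v$ in the polar cone $P^\circ=A\transp\R^m_+$ we write $\gamma(v):=\gamma(v,0)$, and Proposition~\ref{prop.dual} gives
\begin{equation}\label{eq.support}
\gamma(v)=\sup_{u\in X}\ip vu\le H_0(A)\cdot\|v\|_2.
\end{equation}

We next choose the directions $v$ to be tested. By the Goldman--Tucker theorem (see~\cite[Proposition 3]{Pena23}) there are $\hat x$ and $\hat y$ with
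\[
A_B\hat x=0,\quad A_N\hat x<0,\qquad A_B\transp\hat y=0,\quad\hat y>0.
\]
Thus $L$ is the span of $P$, we have $L=\{x:A_Bx\le0\}$, and $r=\rank A_B$. Let $\Pi$ be the orthogonal projection onto $L$ and let $q_1,\dots,q_r$ be an orthonormal basis of $L^\perp$. For $j\in N$ we have $\Pi a_j\ne0$ because $\ip{a_j}{\hat x}<0$. Put
\[
w_j:=\frac{\Pi a_j}{\|\Pi a_j\|_2}\quad(j\in N),\qquad W:=\{\pm q_1,\dots,\pm q_r\}\cup\{w_j:j\in N\}.
\]
Then $W$ consists of at most $2m$ unit vectors and $P=\{x:\ip wx\le0\text{ for all }w\in W\}$. The ball of $L$ with center $x\in L$ and radius $t$ lies in $P$ exactly when $\ip{w_j}{x}\le-t$ for all $j\in N$. Therefore
\begin{equation}\label{eq.tau}
1/\tau=\min\{\|z\|_2: z\in L,\ \ip{w_j}{z}\ge1\text{ for all }j\in N\}.
\end{equation}

\subsection{Bounds on $H_0(A)$ for general $A$}

One source of loss in~\eqref{eq.pena} is that $H_0(A_N)$ ignores the rows in $B$, although they may help to control the other rows. We use instead the constant
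\[
G(A):=\sup_{u\in X}\dist(\Pi u,P).
\]

\begin{proposition}\label{prop.split}
We have $H_0(A_B)=\sup_{u\in X}\dist(u,L)$ and
\[
\max\{H_0(A_B),G(A)\}\le H_0(A)\le\sqrt{H_0(A_B)^2+G(A)^2}.
\]
\end{proposition}
\begin{proof}
If $u\in X$ then $\|(A_Bu)^+\|\le1$, so $\dist(u,L)\le H_0(A_B)$. Conversely, if $\|(A_Bu)^+\|\le1$ then $u+t\hat x\in X$ for large $t$, and $\dist(u+t\hat x,L)=\dist(u,L)$. This proves the identity. Since $P\subseteq L$,
\[
\dist(u,P)^2=\dist(u,L)^2+\dist(\Pi u,P)^2.
\]
Taking suprema over $X$ gives both inequalities.
\end{proof}

Each of the two constants can be estimated from the values of $\gamma$ on $W$. Define
\begin{align}
\alpha&:=\Big(\sum_{i=1}^r\max\{\gamma(q_i),\gamma(-q_i)\}^2\Big)^{1/2},\label{eq.alpha}\\
\beta&:=\min\{\|z\|_2:z\in L,\ \ip{w_j}{z}\ge\gamma(w_j)\text{ for all }j\in N\}.\label{eq.beta}
\end{align}

\begin{proposition}\label{prop.ab}
We have $H_0(A_B)\le\alpha\le\sqrt r\cdot H_0(A_B)$ and $G(A)\le\beta\le G(A)/\tau$.
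\end{proposition}
\begin{proof}
Since $\dist(u,L)^2=\sum_i\ip{q_i}{u}^2$, Proposition~\ref{prop.split} and~\eqref{eq.support} give $H_0(A_B)\le\alpha$ and $\gamma(\pm q_i)\le H_0(A_B)$. This proves the first claim.

Let $z$ attain the minimum in~\eqref{eq.beta} and let $u\in X$. Then $\Pi u-z\in L$ and $\ip{w_j}{\Pi u-z}\le\ip{w_j}{u}-\gamma(w_j)\le0$ for $j\in N$. So $\Pi u-z\in P$, which shows $G(A)\le\beta$. Next, $\ip{w_j}{u}=\ip{w_j}{\Pi u}\le\dist(\Pi u,P)$, so $\gamma(w_j)\le G(A)$. Hence $G(A)$ times a minimizer of~\eqref{eq.tau} is feasible in~\eqref{eq.beta}.
\end{proof}

Testing sums of directions improves the accuracy. For $k\ge1$ let
\begin{equation}\label{eq.hk}
h_k(A):=\max\left\{\frac{\gamma(v)}{\|v\|_2}: v=v_1+\dots+v_k\ne0,\ \ v_1,\dots,v_k\in W\right\},
\end{equation}
where the summands need not be distinct. The following is our main theorem.

\begin{theorem}\label{thm.main}
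Let $A\in\R^{m\times n}\setminus\{0\}$ and let $\kappa,\rho_k$ be as in~\eqref{eq.rho}.
\begin{itemize}
\item[(a)] If $H_0(A_B)\le\bar\alpha\le\alpha$, for instance if $\bar\alpha=\alpha$, then $U:=\sqrt{\bar\alpha^2+\beta^2}$ satisfies
\[
H_0(A)\le U\le\kappa\cdot H_0(A).
\]
\item[(b)] For every integer $k\ge1$,
\[
h_k(A)\le H_0(A)\le\rho_k\cdot h_k(A).
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) Propositions~\ref{prop.split} and~\ref{prop.ab} give
\[
H_0(A)^2\le\bar\alpha^2+\beta^2\le rH_0(A_B)^2+\tau^{-2}G(A)^2\le\kappa^2H_0(A)^2.
\]

(b) The first inequality follows from~\eqref{eq.support}. For the second, fix $u\notin P$. Let $x$ be the point of $P$ nearest to $u$ and put $v:=(u-x)/\|u-x\|_2$. Let $J$ be the set of $j\in N$ whose inequality is tight at $x$. The optimality conditions for $x$ give
\[
v=v'+v'',\qquad v'\in L^\perp,\qquad v''=\sum_{j\in J}\lambda_jw_j\in L,\qquad\lambda_j\ge0.
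\]
If $z$ attains the minimum in~\eqref{eq.tau}, then
\begin{equation}\label{eq.weights}
\sum_{j\in J}\lambda_j\le\ip{v''}{z}\le\|v''\|_2/\tau.
\end{equation}
Also, $v'$ is a nonnegative combination of the vectors $\pm q_i$ with total weight $\sum_i|\ip{q_i}{v'}|\le\sqrt r\|v'\|_2$. So $v$ is a nonnegative combination of elements of $W$ whose inequalities are tight at $x$. By the Cauchy--Schwarz inequality, its total weight $\Lambda$ satisfies
\[
0<\Lambda\le\sqrt r\,\|v'\|_2+\|v''\|_2/\tau\le\kappa.
\]

Dividing the weights by $\Lambda$ gives a probability distribution on unit vectors with mean $v/\Lambda$. Let $\bar w$ be the average of $k$ independent samples from it. Then
\[
\E\,\bar w=\frac v\Lambda,\qquad\E\|\bar w\|_2^2=\frac1k+\Big(1-\frac1k\Big)\frac1{\Lambda^2}.
\]
Every sampled inequality is tight at $x$, and $\gamma$ is positively homogeneous. So Proposition~\ref{prop.dual} and~\eqref{eq.hk} show that every outcome satisfies
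\begin{equation}\label{eq.sample}
\ip{\bar w}{u-x}\le h_k(A)\cdot\|\bar w\|_2\cdot\|(Au)^+\|.
\end{equation}
This also holds, trivially, when $\bar w=0$. Taking expectations and using $\E\|\bar w\|_2\le(\E\|\bar w\|_2^2)^{1/2}$, we get
\begin{align*}
\dist(u,P)=\Lambda\cdot\E\ip{\bar w}{u-x}
&\le h_k(A)\cdot\sqrt{1+\frac{\Lambda^2-1}{k}}\cdot\|(Au)^+\|\\
&\le h_k(A)\cdot\rho_k\cdot\|(Au)^+\|.\qedhere
\end{align*}
\end{proof}

Thus $\rho_kh_k(A)$ is an upper bound on $H_0(A)$ with relative error at most $\epsilon$ once $k\ge(\kappa^2-1)/(2\epsilon)$. In particular, it is eventually smaller than the right-hand side of~\eqref{eq.pena} unless~\eqref{eq.pena} is an equality. Rescaling rows or adding redundant rows can change $H_0(A)$ by any factor, but it changes neither $\kappa$ nor $\rho_k$.

\subsection{Bounds for non-homogeneous systems}\label{sec.nonhom}

An example in~\cite{Pena23} shows that $H(A,b)$ is not controlled by the constant $H_0$ of the homogenized system. The proof of Theorem~\ref{thm.main}(b) nevertheless carries over, because it only uses the inequalities that are tight at one point.

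In this subsection let $x^0$ be a relative interior point of $P_A(b)\ne\emptyset$ and let $x^0+L$ be the affine hull of $P_A(b)$. Put $r:=n-\dim L$ and define $\Pi$ and $q_1,\dots,q_r$ as before. Let $N:=\{j:\Pi a_j\ne0\}$ and, for $j\in N$,
\[
w_j:=\frac{\Pi a_j}{\|\Pi a_j\|_2},\qquad c_j:=\ip{w_j}{x^0}+\frac{b_j-\ip{a_j}{x^0}}{\|\Pi a_j\|_2}.
\]
Then $P_A(b)$ is the solution set of the inequalities $\ip wx\le c$, where $(w,c)$ ranges over the pairs $(w_j,c_j)$ and $\pm(q_i,\ip{q_i}{x^0})$. Let $h_k(A,b)$ be the maximum of $\gamma(v,c)/\|v\|_2$ over all sums $(v,c)$ of $k$ such pairs with $v\ne0$. Finally, let $\tau$ be the smallest relative width of a tangent cone of $P_A(b)$.

\begin{theorem}\label{thm.nonhom}
With these values of $r$ and $\tau$ in~\eqref{eq.rho}, every integer $k\ge1$ satisfies
\[
h_k(A,b)\le H(A,b)\le\rho_k\cdot h_k(A,b).
\]
\end{theorem}
\begin{proof}
The first inequality follows from Proposition~\ref{prop.dual}. For the second, fix $u\notin P_A(b)$ and define $x$, $v$, $J$ as in the proof of Theorem~\ref{thm.main}(b). The tangent cone at $x$ is $\{d\in L:\ip{w_j}{d}\le0\text{ for }j\in J\}$. It spans $L$ and has relative width at least $\tau$. So some $z\in L$ with $\|z\|_2\le1/\tau$ has $\ip{w_j}{z}\ge1$ for $j\in J$. This gives~\eqref{eq.weights} and hence $\Lambda\le\kappa$.

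Now sample pairs with the same probabilities and let $(\bar w,\bar c)$ be their average. Tightness at $x$ gives $\ip{\bar w}{u-x}=\ip{\bar w}{u}-\bar c$. By Proposition~\ref{prop.dual}, inequality~\eqref{eq.sample} holds with $h_k(A,b)$ and $\|(Au-b)^+\|$ on the right. Taking expectations finishes the proof as before.
\end{proof}

For $b\ne0$ the number $\tau$ is no longer given by one quadratic program, and a certified upper bound on $H(A,b)$ needs an estimate of it. The following one uses an interior point as in~\cite{Robi75,XionF23}, together with a recession direction to cover unbounded polyhedra.

Let $N=N_0\cup N_1$ be the Goldman--Tucker partition for the vectors $w_j$, with $N_0$ in the role of $B$. Choose $d\in L$ with $\ip{w_j}{d}=0$ on $N_0$ and $\ip{w_j}{d}\ge1$ on $N_1$. Let $s_1,\dots,s_\ell$ be an orthonormal basis of the span of $\{w_j:j\in N_0\}$ and put
\[
R:=\Big(\sum_{i=1}^\ell\max_{x\in P_A(b)}\ip{s_i}{x-x^0}^2\Big)^{1/2},\qquad
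\delta:=\min_{j\in N_0}\big(c_j-\ip{w_j}{x^0}\big)>0.
\]
Each $\pm s_i$ is a nonnegative combination of the $w_j$. So $R$ is finite and is obtained from $2\ell$ linear programs. Read $R/\delta$ as $0$ if $N_0=\emptyset$.

\begin{proposition}\label{prop.width}
We have $1/\tau\le R/\delta+(1+R/\delta)\|d\|_2$.
\end{proposition}
\begin{proof}
For $x\in P_A(b)$ let $z':=\delta^{-1}\sum_i\ip{s_i}{x-x^0}s_i$, so that $\|z'\|_2\le R/\delta$. Put $z:=z'+(1+R/\delta)d\in L$. If $j\in N_0$ is tight at $x$, then $\ip{w_j}{z}=(c_j-\ip{w_j}{x^0})/\delta\ge1$. If $j\in N_1$, then $\ip{w_j}{z}\ge-R/\delta+1+R/\delta=1$. Now apply~\eqref{eq.tau} to the tangent cone at $x$.
\end{proof}

This estimate is exact when $b=0$ and $d$ has least norm. For other $b$ it can be loose, and the certified factor is then larger than $\rho_k$. That factor still tends to one as $k$ grows.

\section{A computable procedure to bracket $H_0(A)$}\label{sec.procedure}

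We now turn Theorem~\ref{thm.main} into an algorithm. In this section and the next, $\R^m$ has the $\ell_\infty$ norm. Then $X=\{u:Au\le\1\}$ and $\gamma(v)$ is the value of the linear program
\begin{equation}\label{eq.LP}
\gamma(v)=\max\{\ip vu:Au\le\1\}.
\end{equation}

\subsection*{Step 1: partition and test directions}
Compute $B,N$ with one linear program, as in~\cite[Section 3]{Pena23}. Form $W$ by linear algebra and obtain $\tau$ from the quadratic program~\eqref{eq.tau}.

\subsection*{Step 2: upper bound on $H_0(A_B)$}
Solve~\eqref{eq.LP} for $v=\pm q_i$ to get $\alpha$. It is shown in~\cite[Section 2.1]{Pena23} that every $\bar y>0$ with $A_B\transp\bar y=0$ and $\1\transp\bar y=1$ satisfies
\[
H_0(A_B)\le\alpha_0:=2/\sigma^+_{\min}\big(A_B\transp\mathrm{Diag}(\bar y)\big),
\]
where $\sigma_{\min}^+$ is the least positive singular value. Take $\bar y$ as in that paper, or put $\alpha_0:=0$ if $r=0$. Let $\bar\alpha:=\min\{\alpha,\alpha_0\}$.

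\subsection*{Step 3: upper bound on $G(A)$}
Solve~\eqref{eq.LP} for $v=w_j$, $j\in N$. Then solve the quadratic program~\eqref{eq.beta} to get $\beta$.

\subsection*{Step 4: refinement}
Solve~\eqref{eq.LP} for each of the at most $(2m)^k$ sums in~\eqref{eq.hk} to get $h_k(A)$. For $k=1$ this needs no new linear programs.

\subsection*{The complete procedure}

Algorithm~\ref{algo} collects the four steps. By Theorem~\ref{thm.main}, it returns an interval that contains $H_0(A)$ and whose endpoints differ by a factor of at most $\rho_k$.

\begin{algorithm}
\caption{Two-sided bounds on $H_0(A)$}\label{algo}
\begin{algorithmic}[1]
\State {\bf input:} a nonzero $A\in\R^{m\times n}$ and an integer $k\ge1$
\State compute $B$, $N$, $W$, $\tau$, and $\rho_k$
\State solve~\eqref{eq.LP} for each $v\in W$
\State compute $\bar\alpha$, $\beta$, and $U:=\sqrt{\bar\alpha^2+\beta^2}$
\State solve~\eqref{eq.LP} for each nonzero sum $v$ of $k$ elements of $W$ and compute $h_k(A)$
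\State return the bounds $h_k(A)\le H_0(A)\le\min\{U,\rho_kh_k(A)\}$
\end{algorithmic}
\end{algorithm}

We compare $U$ with the output $U_0$ of~\cite[Algorithm 1]{Pena23}. In our notation, that algorithm finds $\bar x$ with $A_N\bar x\ge\1$ and $\bar z\in L$ with $\ip{a_j}{\bar z}\ge\|a_j\|_2$ for $j\in N$. It returns $U_0=\alpha_0$ if $N=\emptyset$, returns $U_0=\|\bar x\|_2$ if $B=\emptyset$, and otherwise returns
\[
U_0=(1+2\|\bar z\|_2)\cdot\max\{\|\bar x\|_2,\alpha_0\}.
\]

\begin{proposition}\label{prop.compare}
We have $U\le U_0$. If $B$ and $N$ are both nonempty, then
\[
U\le\sqrt{1+4\|\bar z\|_2^2}\cdot\max\{\|\bar x\|_2,\alpha_0\}<U_0.
\]
\end{proposition}
\begin{proof}
If $N=\emptyset$ then $U=\bar\alpha\le\alpha_0$. If $B=\emptyset$ then $\gamma(w_j)\le1/\|a_j\|_2\le\ip{w_j}{\bar x}$ for all $j$, so $U=\beta\le\|\bar x\|_2$. In the remaining case let $u\in X$ and $j\in N$. We have $\|u-\Pi u\|_2\le\alpha_0$ and $1\le\|a_j\|_2\|\bar x\|_2$. Hence
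\[
\ip{\Pi a_j}{u}=\ip{a_j}{u}-\ip{a_j}{u-\Pi u}\le(\|\bar x\|_2+\alpha_0)\|a_j\|_2\le(\|\bar x\|_2+\alpha_0)\ip{\Pi a_j}{\bar z}.
\]
So $(\|\bar x\|_2+\alpha_0)\bar z$ is feasible in~\eqref{eq.beta}, and $\beta\le2\|\bar z\|_2\max\{\|\bar x\|_2,\alpha_0\}$. Together with $\bar\alpha\le\alpha_0$ this gives the bound on $U$. The last inequality is strict because $\bar x$ and $\bar z$ are nonzero.
\end{proof}

The improvement can be arbitrarily large, even over the exact right-hand side of~\eqref{eq.pena}. For $0<\epsilon\le1/2$ let $A$ have the rows
\[
(\pm1,0,0),\quad(0,\pm1,0),\quad(\pm1,0,\epsilon),\quad(0,1,1).
\]
The first four rows form $B$, and $P$ is the half-line generated by $-e_3$. We have $\gamma(\pm e_1)\le1$, $\gamma(\pm e_2)\le1$, and $\gamma(e_3)\le2$. The point $(1-2\epsilon,-1,2)$ lies in $X$. With $q_1=e_1$ and $q_2=e_2$ we therefore get
\[
\sqrt{5+(1-2\epsilon)^2}\le H_0(A)\le U\le\sqrt6.
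\]
On the other hand, $K\subseteq\{x:x_3\le0\}$ and $u=(0,-1/\epsilon,1/\epsilon)$ satisfies $A_Nu\le\1$. So $H_0(A_N)\ge1/\epsilon$. Since $\mathcal H(L,K)\ge1$, the right-hand side of~\eqref{eq.pena} is at least $1/\epsilon$. Moreover $\bar x_3\ge1/\epsilon$ and $\bar z_3\ge1/\epsilon$, so $U_0\ge2/\epsilon^2$.

\medskip

For the next section we record the cost of the bound $\rho_kh_k(A)$ in the bit model. A rational matrix is given by the list of its nonzero entries. Its \emph{size} $S$ is the bit length of this list plus $m+n$. We say that an algorithm has \emph{ratio} $\rho$ if it returns a rational number $V$ with $H_0(A)\le V\le\rho H_0(A)$.

\begin{proposition}\label{prop.time}
There is an absolute constant $C_0$ such that, for each fixed $k\ge1$ and $\eta>0$, the ratio $(1+\eta)^2\rho_k$ can be achieved in time $O(m^kS^{C_0})$.
\end{proposition}
\begin{proof}
The partition, the matrix $\Pi$, and an orthogonal basis of $L^\perp$ can be computed exactly in polynomial time. Replace each element of $W$ by a rational positive multiple with length in $[1,1+\eta]$. Define $\tilde\tau$, $\tilde\rho_k$, $\tilde h_k$ from these vectors by~\eqref{eq.tau}, \eqref{eq.rho}, and~\eqref{eq.hk}. Then $\tilde\tau\ge\tau$, so $\tilde\rho_k\le\rho_k$. In the proof of Theorem~\ref{thm.main}(b) we now have $\Lambda^2\le r+\tilde\tau^{-2}$, and the term $1/k$ in $\E\|\bar w\|_2^2$ becomes at most $(1+\eta)^2/k$. Hence
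\[
\tilde h_k\le H_0(A)\le(1+\eta)\tilde\rho_k\tilde h_k.
\]
Linear and convex quadratic programs can be solved exactly in polynomial time~\cite{KozlTK79}. So the rational number $(\tilde\rho_k\tilde h_k)^2$ can be computed in the stated time. Rounding the upper bound upward costs at most another factor $1+\eta$.
\end{proof}

\section{Optimality of the procedure}\label{sec.optimal}

For $0<\tau_0<1$ let $\mathcal A(\tau_0)$ be the class of nonzero rational matrices whose cone $P$ is full-dimensional and has width at least $\tau_0$. The Strong Exponential Time Hypothesis (SETH)~\cite{ImpaP01} asserts that for every $\epsilon>0$ there is an $\ell$ such that satisfiability of $\ell$-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\epsilon)\nu})$. We first encode satisfiability in a homogeneous system and then embed that system in a cone of prescribed width.

\subsection{A homogeneous system for satisfiability}

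Fix $k\ge1$ and a power of two $Q>k$. Let $\F$ be the field with $Q$ elements and let $\mathcal F$ be the set of the $Q^{k+1}$ polynomials over $\F$ of degree at most $k$.

Let $\Phi$ be a CNF formula with $\nu$ variables and no empty clause. After adding dummy variables, split the variables into $t:=\lceil\nu/((k+1)\log_2Q)\rceil$ groups of size $(k+1)\log_2Q$. Identify the truth assignments of each group with the elements of $\mathcal F$. For a clause $C$ let $T_C\ne\emptyset$ be the set of pairs $(g,f)\in\{1,\dots,t\}\times\mathcal F$ such that assigning $f$ to group $g$ makes some literal of $C$ true.

We use real variables $s$, $y_{g,f}$ for $(g,f)\in\{1,\dots,t\}\times\mathcal F$, and $\xi_{i,p}$ for $(i,p)\in\F\times\F^t$. Consider the system
\begin{equation}\label{eq.hard}
\begin{aligned}
-y_{g,f}&\le0&&\text{for all }g,f,\\
s-\sum_{(g,f)\in T_C}y_{g,f}&\le0&&\text{for all clauses }C,\\
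\xi_{i,p}-s+(k+1)\sum_{(g,f):\,f(i)\ne p_g}y_{g,f}&\le0&&\text{for all }i,p.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop.gadget}
If $\Phi$ is satisfiable, then~\eqref{eq.hard} has a solution with $\max_p\xi_{i,p}=1$ for every $i\in\F$. Otherwise, every solution of~\eqref{eq.hard} has $\max_p\xi_{i,p}>0$ for at most $k$ elements $i\in\F$.
\end{proposition}
\begin{proof}
Let $(f_1,\dots,f_t)$ satisfy $\Phi$. Put $s:=1$, put $y_{g,f}:=1$ if $f=f_g$ and $y_{g,f}:=0$ otherwise, and put
\[
\xi_{i,p}:=1-(k+1)\cdot|\{g:f_g(i)\ne p_g\}|.
\]
This solves~\eqref{eq.hard}, and $\max_p\xi_{i,p}=1$ is attained at $p=(f_1(i),\dots,f_t(i))$.

Now suppose a solution has $\xi_{i,p^i}>0$ for all $i$ in a set $I\subseteq\F$ of size $k+1$. For each $g$ let $f_g\in\mathcal F$ be the unique polynomial with $f_g(i)=p^i_g$ for $i\in I$. Every $f\ne f_g$ has $f(i)\ne p_g^i$ for some $i\in I$. So the first and third lines of~\eqref{eq.hard} give
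\[
\sum_{(g,f):\,f\ne f_g}y_{g,f}\le\sum_{i\in I}\ \sum_{(g,f):\,f(i)\ne p^i_g}y_{g,f}<\sum_{i\in I}\frac{s}{k+1}=s.
\]
By the second line, every $T_C$ must then contain a pair $(g,f_g)$. Hence $(f_1,\dots,f_t)$ satisfies $\Phi$.
\end{proof}

\subsection{Lower bounds on the running time}

\begin{theorem}\label{thm.seth}
Fix $0<\tau_0<1$, an integer $k\ge1$, a number $0<\epsilon\le1$, and
\[
1\le\rho<\sqrt{1+\frac{\tau_0^{-2}-1}{k}}.
\]
Under SETH, no algorithm with running time $O(S^{k+1-\epsilon})$ has ratio $\rho$ on $\mathcal A(\tau_0)$.
\end{theorem}
\begin{proof}
\emph{Constants.} Choose rational numbers $0<c_0<c\le2c_0$ with
\[
k(\rho^2-1)<c^{-2}<c_0^{-2}<\tau_0^{-2}-1.
\]
Then $\rho^2<(c^2+1/k)/c^2$. So we can choose a large power of two $Q>k$ and a small rational $\sigma>0$ such that $\sigma(c-c_0)\le1$, $\sqrt{1+c_0^{-2}}+\sigma\le1/\tau_0$, and
\begin{equation}\label{eq.gap}
\rho\left(\sigma+(c^2+1/k)^{-1/2}\right)<(c^2+2/Q)^{-1/2}.
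\end{equation}
These constants do not depend on the formula.

\medskip

\emph{The matrix.} Given $\Phi$, form~\eqref{eq.hard} and put
\[
D:=(k+1)tQ^{k+1}+2,\qquad\eta:=(c-c_0)/D\le c_0,\qquad\delta:=\sigma\eta/D\le1.
\]
The coefficient vector of each inequality in~\eqref{eq.hard} has $\ell_1$ norm at most $D$. Let $u=(z,\zeta,x)$, where $z\in\R^\F$, $\zeta\in\R$, and $x$ has one coordinate for each variable of~\eqref{eq.hard}. Regard those variables as the following linear forms in $u$:
\[
\xi_{i,p}=z_i+c\zeta+\delta x_{i,p},\qquad y_{g,f}=-\eta\zeta+\delta x_{g,f},\qquad s=\delta x_s.
\]
The matrix $A$ has two kinds of rows. The \emph{light} rows are the forms $\xi_{i,p}$. The \emph{heavy} rows are the left-hand sides of~\eqref{eq.hard}, each multiplied by $1/(\sigma\eta)$.

\medskip

\emph{The width.} Write a row, before this multiplication, as $a=(a_z,a_\zeta,a_x)$. In the first two lines of~\eqref{eq.hard} we have $a_z=0$ and $a_\zeta\ge\eta$. In the third line and in the light rows we have $a_z=e_i$ and $a_\zeta\ge c-\eta D=c_0\ge\eta$. In all cases $\|a_x\|_2\le\delta D=\sigma\eta\le\sigma a_\zeta$. Hence
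\[
\|a\|_2\le\Big(\sqrt{1+c_0^{-2}}+\sigma\Big)a_\zeta\le a_\zeta/\tau_0.
\]
So $B=\emptyset$ and $(0,1/\tau_0,0)$ is feasible in~\eqref{eq.tau}. That is, $A\in\mathcal A(\tau_0)$.

\medskip

\emph{Satisfiable formulas.} Take $z=0$ and $\zeta=0$, and choose $x$ so that $(\xi,y,s)$ is the solution from Proposition~\ref{prop.gadget}. Then $Au\le\1$. For each $i\in\F$ pick a light row $\xi_{i,p}$ with value one at $u$, and let $v\in P^\circ$ be the average of these $Q$ rows. Then $\ip vu=1$ and $\|v\|_2^2=1/Q+c^2+\delta^2/Q$. By~\eqref{eq.support},
\begin{equation}\label{eq.yes}
H_0(A)\ge(c^2+2/Q)^{-1/2}.
\end{equation}

\emph{Unsatisfiable formulas.} Let $Au\le\1$ and put $u':=u-(0,\sigma,0)$. Each heavy row has $\zeta$-coefficient at least $1/\sigma$. So at $u'$ the system~\eqref{eq.hard} holds, and all light rows are at most one. By Proposition~\ref{prop.gadget} there is a set $I\subseteq\F$ of size $k$ such that $\xi_{i,p}\le0$ at $u'$ whenever $i\notin I$. Let
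\[
d:=\frac{1}{1+kc^2}\Big(\sum_{i\in I}e_i,\ kc,\ 0\Big).
\]
All rows have nonnegative coefficients on $z$ and $\zeta$, so $Ad\ge0$. Each light row with $i\in I$ has value one at $d$. Hence $u'-d\in P$. Since $\|d\|_2^2=k/(1+kc^2)$, we conclude that
\begin{equation}\label{eq.no}
H_0(A)\le\sigma+(c^2+1/k)^{-1/2}.
\end{equation}

\emph{Running time.} By~\eqref{eq.gap}, \eqref{eq.yes}, and~\eqref{eq.no}, an algorithm with ratio $\rho$ decides whether $\Phi$ is satisfiable. There are $Q^{t+1}\le Q^2\,2^{\nu/(k+1)}$ pairs $(i,p)$. Each row has $O(\nu)$ nonzero entries, and their values have $O(\log\nu)$ bits. So the size of $A$ and the time to write it down are at most $2^{\nu/(k+1)}$ times a polynomial in the length of $\Phi$. A running time of $O(S^{k+1-\epsilon})$ would then decide CNF satisfiability in time $2^{(1-\epsilon/(k+1))\nu}$ times a polynomial, which contradicts SETH.
\end{proof}

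Theorem~\ref{thm.seth} and Proposition~\ref{prop.time} together give the exponent stated in the introduction. Let $\rho>1$ and $\theta:=(\tau_0^{-2}-1)/(\rho^2-1)$. Proposition~\ref{prop.time} with $k=\lfloor\theta\rfloor+1$ and small $\eta$ achieves ratio $\rho$ on $\mathcal A(\tau_0)$ in time $O(S^{\theta+C_0+1})$. If $\theta>1$, Theorem~\ref{thm.seth} with $k=\lceil\theta\rceil-1$ rules out time $O(S^{\theta-\epsilon})$ under SETH.

\medskip

For thin cones, the weaker assumption $\mathrm P\ne\mathrm{NP}$ already shows that the power of $1/\tau$ in Theorem~\ref{thm.main} cannot be lowered, even at the cost of a polynomial factor in the dimensions. The reduction is modeled on the hardness of polyhedral containment due to Freund and Orlin~\cite{FreuO85}.

\begin{proposition}\label{prop.np}
Fix $M\ge0$ and $0<\epsilon\le1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $(mn)^M\tau^{-1+\epsilon}$ on all rational matrices with full-dimensional cone $P$.
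\end{proposition}
\begin{proof}
Take a CNF formula with $\nu\ge1$ variables and a rational $0<\delta\le1$. Let $u=(z,x)$, where $z\in\R^\nu$ and $x$ has a coordinate $x_0$ and a coordinate $x_\ell$ for each literal $\ell$. Thus $n=3\nu+1$. Define the forms
\[
\xi_0:=-\1\transp z+\delta x_0,\qquad\xi_\ell:=z_i+\delta x_\ell\quad\text{for each literal $\ell$ of variable $i$}.
\]
The rows of $A$ are $\xi_0$, the forms $\xi_\ell/\delta$, and the forms $(\xi_0+\sum_{\ell\in C}\xi_{\neg\ell})/\delta$ for the clauses $C$. Then $P=\{u:\xi\le0\}$. Each $\xi_j$ has norm at most $\sqrt{\nu+1}$ and value $\delta$ at $d:=(0,\1)$. So $P$ is full-dimensional and $1/\tau\le n/\delta$.

If the formula has a satisfying assignment, choose $u$ with $\xi_0=1$, with $\xi_\ell=0$ for true literals, and with $\xi_\ell=-1$ for false ones. Then $Au\le\1$. The sum of $\xi_0$ and the forms of the true literals lies in $P^\circ$, has value one at $u$, and has norm $\delta\sqrt{\nu+1}$. So $H_0(A)\ge1/(\delta n)$.

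Now suppose the formula is unsatisfiable and $Au\le\1$. At $u-d$ we have $\xi_0\le1$ and all other rows are nonpositive. For each variable $i$ declare true a literal with the larger value of $\xi_\ell$ at this point, and call that value $\mu_i\le0$. Some clause $C$ is false, so
\[
\xi_0+\sum_i\mu_i\le\xi_0+\sum_{\ell\in C}\xi_{\neg\ell}\le0.
\]
Hence there is $z'\in\R^\nu$ with $0\le z'\le-\mu$ and $\1\transp z'=\xi_0^+\le1$. Then $u-d+(z',0)\in P$, and so $H_0(A)\le\sqrt{2\nu+1}+1\le n$.

In the second case the algorithm returns at most $(mn)^M(n/\delta)^{1-\epsilon}n$. This is less than $1/(\delta n)$ once $\delta^{-\epsilon}>(mn)^Mn^3$. Such a $\delta$ needs only $O(\log(mn))$ bits, so the algorithm would decide satisfiability in polynomial time.
\end{proof}

\end{document}
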